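# Maximin share allocations that are EFX and Pareto optimal for two types of chores or mixed items

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the fair division of indivisible items that come in two types. Chen, Wong and Zhang recently showed that exact maximin share (MMS) allocations exist when valuations are additive and the agents agree on which types are goods and which are chores. We prove that every additive instance with two types has an allocation that is simultaneously MMS, envy-free up to any item of nonzero value (EFX), and Pareto optimal. The values may have arbitrary signs, and the allocation can be computed in time polynomial in the binary length of the input. For MMS alone, we prove existence for quasi-concave valuations on two types that are monotone in one of the types, and for additive personalised bivalued instances with arbitrary signs. For two types of chores with arbitrary monotone costs, all $n\ge2$ agents can receive their 1-out-of-$(n-1)$ shares, and this is best possible.

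## 1 Introduction

A set $M$ of $m$ indivisible items is to be divided among a set $N$ of $n$ agents. Agent $i$ has a valuation $v_i$, which is additive unless stated otherwise. An item $o$ is a *good* for her if $v_i(o)>0$ and a *chore* if $v_i(o)<0$.

The *maximin share* of Budish [5] is the value an agent can secure by forming $n$ bundles and choosing last:
$$\mathrm{MMS}_i=\max_{(X_1,\dots,X_n)}\ \min_{j} v_i(X_j),$$
where the maximum is over all partitions of $M$. An allocation is MMS if each agent gets at least this value. Such allocations can fail to exist already for three agents [12, 16]. Chen, Wong and Zhang [7] proved that they exist, and can be found in polynomial time, when there are only two types of chores. They also treated two types of goods, and one type of objective good together with one type of objective chore.

An MMS allocation can still be very unequal. Suppose three identical agents share one chore of cost 3 and three chores of cost 1. The allocation $\{3\},\{1,1,1\},\emptyset$ is MMS and Pareto optimal (PO), although the third agent does nothing. *Envy-freeness up to any item* (EFX) [6] excludes this outcome. Conversely, for two identical agents, the chore allocation $\{3,2\},\{3,2,2\}$ is EFX and PO but not MMS. We ask whether one allocation can have all three properties.

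### 1.1 Contributions

Our main result, Theorem 1, is a polynomial-time algorithm that finds an allocation that is **MMS, EFX and PO** in every additive instance with two types of items. It covers in particular:

- two types of chores, the setting of the main theorem of [7];
- one type of objective good and one type of objective chore;
- instances in which a type is a good for some agents and a chore, or worthless, for others.

The proof rounds a market equilibrium in which agents hold lotteries. The rounding leaves a discrepancy in one type, and the main difficulty is to remove it when some agents regard that type as a chore. We present the proof in Sections 3 and 4.

Section 5 extends the share guarantee alone to larger domains. Theorem 2 addresses the question in [7] about non-additive valuations on two types. Theorem 3 allows each agent her own division of the items into two types, with additive values of any sign.

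**Closest work.** Davidiuk, Dementiev, Ignatiev and Sagunov [8] obtained EFX and PO for two types of goods with positive values. Davidiuk, Dementiev and Ignatiev [9] did the same for two types of chores, and for one objective good and one objective chore. Their algorithms run in quasilinear time. Ours is slower, but adds the exact MMS guarantee and removes the assumptions on signs.

Y. Zhang [21] proved that MMS allocations exist for *personalised bivalued* instances, in which each agent uses at most two values, provided that all items are goods or all are chores. Theorem 3 removes this proviso.

### 1.2 Further related work

**Few types of items.** EFX allocations were first constructed for two types of goods by Gorantla, Marwaha and Velusamy [13], and for two types of chores by Aziz, Lindsay, Ritossa and Suzuki [4]. He and Tao [15] showed that they need not exist for three types of chores.

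**Other structured instances.** Feige [11] established MMS allocations for bivalued goods and for bivalued chores. For personalised bivalued chores, EFX and MMS are compatible when $n=2$ or $m\le 2n$ [22].

**Approximations.** Akrami and Rathi [1] combine envy-based guarantees with multiplicative approximations of MMS. Akrami and Reichert [2] do so with ordinal approximations.

## 2 Preliminaries

There are $a$ items of Type A and $b$ of Type B. Agent $i$ values them at integers $\alpha_i$ and $\beta_i$ respectively. All numbers are given in binary.

**Fairness and efficiency.** We use the extension of EFX to goods and chores from [3]. An allocation $X$ is EFX if, for all agents $i,j$,
$$v_i(X_j)-v_i(X_i)\le |v_i(o)| \tag{1}$$
whenever $o\in X_j$ is a good for $i$ or $o\in X_i$ is a chore for $i$. It is PO if no allocation of the same items is at least as good for everyone and better for someone.

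These properties and MMS depend only on the signs of finitely many integer linear forms in each $(\alpha_i,\beta_i)$. Existence for integer values therefore implies existence for real values.

**Positive and negative types.** Call a type *negative* if it is a chore for everyone. Call it *positive* if it has at least one item and is a good for someone.

We may assume that each type is positive or negative. Any other type is empty or has maximum value zero. We set its items aside and treat it as a negative type with no items and value $-1$. At the end, the items go to an agent who values them at zero. This leaves each agent's own value unchanged and does not raise her value for any other bundle, so EFX is preserved. Deleting these items makes no bundle worse for anyone, so MMS and PO are preserved as well. We assume that $m=a+b\ge1$ items remain.

## 3 Technique overview

The use of prices to certify share and envy guarantees goes back to Budish [5]. Our equilibrium is a quasi-equilibrium in the spirit of Debreu [10], with lotteries as in the random-income equilibria of Nguyen, Teytelboym and Vardi [20].

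**Geometric formulation.** From now until the end of Section 4, and in the appendix, a *bundle* is any pair of nonnegative integer counts, possibly exceeding the supply. We represent it by a point $Z=(x(Z),y(Z))\in\mathbb Z^2$, in which the count of a negative type carries a minus sign. Let $T$ be the point representing $M$, and regard each $v_i$ as a linear function on the plane.

Put $e_A=(1,0)$ and $e_B=(0,1)$. Adding $e_A$ adds an item if A is positive and removes one if A is negative. Agent $i$ is *keen on A* if $v_i(e_A)>0$, and likewise for B. Thus everyone is keen on a negative type, and someone is keen on a positive type. A bundle is *clean* for $i$ if it contains only types on which she is keen.

A bundle is *admissible* if it does not exceed the supply of any positive type. Set
$$W=m\cdot\max_i\max(|\alpha_i|,|\beta_i|),\qquad R=2nW^2+1 .$$
Let $\Omega$ be the set of admissible bundles with at most $W$ items of each type. It is a lattice box with sides of length at most $W$, and it contains every subset of $M$.

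**Observation 1.** *An admissible bundle outside $\Omega$ is worth less than $\mathrm{MMS}_i$ to each agent $i$.*

*Proof.* Let $G$ be the total value of her goods in $M$, and $C$ the total cost of her chores. Then $G+C\le W$. The bundle has more than $W$ items of a negative type, so its value is less than $G-W\le -C\le\mathrm{MMS}_i$. ∎

**Prices and budgets.** For $\rho\in[1,R]$, define
$$p(Z)=\rho\,x(Z)+y(Z),\qquad \varepsilon=\frac{\rho-1}{nR}.$$
Note that $0\le\varepsilon<1/n$ and $\varepsilon<\rho/R$. Given a number $c$, agent $i$ has budget $c_i=c$ if she is keen on B, and $c_i=c-\varepsilon$ otherwise.

A bundle $Z\in\Omega$ is *supported* for $i$ at $(\rho,c)$ if $v_i(Z)\ge \mathrm{MMS}_i$, $p(Z)\le c_i$, and every $Z'\in\Omega$ satisfies:

- **(S1)** if $v_i(Z')>v_i(Z)$, then $p(Z')\ge c_i$;
- **(S2)** if $v_i(Z')\ge v_i(Z)$, then $p(Z')\ge p(Z)$.

A supported bundle is clean. Otherwise, deleting an item of a type on which $i$ is not keen would contradict (S2).

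A *balanced state* at $(\rho,c)$ gives each agent $i$ a lottery over her supported bundles, with mean $z_i$, such that $p(\sum_i z_i)=p(T)$. Equivalently,
$$\sum_i z_i-T=\Delta\cdot(1,-\rho)$$
for some number $\Delta$, called the *excess*.

**Lemma 1.** *After possibly exchanging the names of the types, one can compute in polynomial time a balanced state such that either*

1. *$\Delta=0$; or*
2. *$\rho=R$, $\Delta>0$, and at most one agent randomizes, over two bundles.*

**Pareto improvements.** Our second tool makes any list of clean bundles efficient.

**Lemma 2.** *Given clean bundles $X_1,\dots,X_n$, one can compute in polynomial time clean bundles $Y_1,\dots,Y_n$ with the same sum, such that $v_i(Y_i)\ge v_i(X_i)$ for all $i$ and $Y$ is PO among all lists of bundles with that sum.*

Both lemmas are proved in Appendix A.

## 4 MMS, EFX and PO allocation for two types of items

**Theorem 1.** *Every instance with two types of items and additive valuations, of arbitrary signs, has an allocation that is MMS, EFX in the sense of (1), and PO. It can be computed in time polynomial in $n$ and the binary lengths of $a$, $b$ and the values.*

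**Overview of allocation procedure.** We round the state from Lemma 1 so that Type A is allocated exactly, while Type B is off by some number $s$ of items. For two types of chores, this means that we hand out $s$ chores too many, yet everyone already has her MMS value. We make these bundles PO by Lemma 2. Then we withdraw the extra chores in round-robin order, which preserves PO. The rounding leaves so little slack in price that neither of the later steps creates too much envy.

If B is positive, we must add the $s$ items instead, and adding goods can destroy PO. The budget offset $\varepsilon$ prevents this, through property (R5) below.

**Lemma 3.** *After possibly exchanging the names of the types, one can compute in polynomial time $\rho$, $c$, clean bundles $X_i\in\Omega$, numbers $f_i\le c$ and an integer $s\ge0$ such that:*

- **(R1)** *$\sum_i X_i=T-se_B$.*
- **(R2)** *$v_i(X_i)\ge\mathrm{MMS}_i$, and $v_i(X_i)\ge v_i(Z)$ for every admissible $Z$ with $p(Z)<c_i$.*
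- **(R3)** *$p(Z)\ge f_i$ for every admissible $Z$ with $v_i(Z)\ge v_i(X_i)$.*
- **(R4)** *$p(T)-s<\sum_i f_i+1$ and $p(T)<\sum_i f_i+\rho-\varepsilon$.*
- **(R5)** *If B is positive and $s\ge1$, then $\varepsilon>0$ and $c-\varepsilon$ is an integer multiple of $\rho$.*

*Proof.* By Observation 1, it suffices to consider $Z\in\Omega$ in (R2) and (R3). We begin with two facts.

**(a)** *Let $z$ be the mean of a lottery over bundles supported for $i$. If $v_i(X_i)\ge v_i(z)$, then (R2) holds for $i$, and (R3) holds with $f_i=p(z)$.*

Every supported bundle satisfies (R2), which gives the first claim. For the second, let $v_i(Z)\ge v_i(z)$. If $Z$ is strictly better than some bundle in the lottery, then $p(Z)\ge c_i\ge p(z)$ by (S1). Otherwise $Z$ has the same value as all of them, and (S2) gives $p(Z)\ge p(z)$.

**(b)** *Let $L,U$ be supported for $i$ with $p(L)<p(U)$. Then $v_i(L)<v_i(U)$, $p(U)=c_i$, and $p(U)-p(L)\le\rho$.*

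The first claim is (S2) for $U$, and the second follows from (S1) for $L$. For the third, $U$ exceeds $L$ in some coordinate, with unit vector $e$. Both bundles are clean, so $v_i(e)>0$. Since $L+e\in\Omega$, (S1) gives $c_i\le p(L+e)\le p(L)+\rho$.

Now take the state from Lemma 1. An agent who does not randomize receives her bundle, with $f_i=p(X_i)$. Call an agent *short* if she randomizes over two bundles of different prices and receives the cheaper one.

**Case 1: $\Delta=0$.** The probabilities satisfy $n+2$ linear equations: one for each agent, and two for $\sum_i z_i=T$. Pass to a basic feasible solution, which has at most $n+2$ positive entries.

If at most one agent randomizes, all the $z_i$ are integral. Take $X_i=z_i$, $f_i=p(z_i)$ and $s=0$. Then (R1)–(R4) hold, using (a).

Otherwise exactly two agents randomize, say 1 and 2. Each uses two bundles $L_i,U_i$, named so that $p(L_i)\le p(U_i)$. Let $\lambda_i\in(0,1)$ be the probability of $U_i$. As the solution is basic, the vectors $d_i=U_i-L_i$ are linearly independent. The vector $\lambda_1d_1+\lambda_2d_2$ is integral, so by Cramer's rule each $\lambda_i$ has denominator at most $2W^2<R$. Hence
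$$\lambda_i<1-1/R. \tag{2}$$

*Allocation.* Slide $z_1$ and $z_2$ along their segments, keeping the sum of their $x$-coordinates fixed, in a direction that does not increase the sum of their $y$-coordinates. Stop when one reaches an endpoint. The other then has an integral $x$-coordinate; round its $y$-coordinate up. Call the resulting bundles $X_1,X_2$. Below, $z_i$ still denotes the original mean.

If rounding moves a point, its owner's two bundles differ in $y$, so she is keen on B. Thus $X_1,X_2$ are clean, lie in $\Omega$, and satisfy (R2) by (a). Only one coordinate was fractional, so the total $y$-coordinate is still at most $y(T)$. This gives (R1).

Suppose that both agents are short. Then $s=p(T)-\sum_i p(X_i)>0$ and $x(\lambda_1d_1+\lambda_2d_2)=0$. One of them, say agent 2, therefore has $x(d_2)\le0$, and hence $y(d_2)>0$. She is keen on B, and $L_2+e_B\in\Omega$. Give her this bundle instead, and decrease $s$ by one. Now at most one agent is short, and at most one holds a bundle other than an endpoint of her segment.

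*Correctness.* For $i\in\{1,2\}$, set $f_i=p(L_i)$ if $i$ is short, and $f_i=p(U_i)$ otherwise. If $i$ is short or $p(L_i)=p(U_i)$, then (R3) follows from (a). In the remaining case $v_i(X_i)>v_i(L_i)$, and (R3) follows from (S1).

We have $p(X_i)=f_i$ for every agent except possibly the one who is not at an endpoint. For her, $p(X_i)<p(U_i)+1=f_i+1$. This proves the first inequality of (R4).

Also, $f_i\ge p(z_i)$ unless $i$ is short. For a short agent $k$, (b) and (2) give
$$p(z_k)-f_k=\lambda_k\,p(d_k)<\rho-\rho/R<\rho-\varepsilon .$$
Since $\sum_i p(z_i)=p(T)$, the second inequality follows.

**Case 2: $\rho=R$ and $\Delta>0$.** Here $R\Delta=|y(\sum_i z_i-T)|\le nW<R$, so $0<\Delta<1$. Some agent $k$ therefore randomizes over bundles $L_k,U_k$ with $x(L_k)<x(U_k)$. Since $R>W$, we have $p(L_k)<p(U_k)$, and (b) forces $x(U_k)=x(L_k)+1$. It follows that $U_k$ has probability $\Delta$.

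*Allocation.* Give $L_k$ to agent $k$, so that she is short, and set $f_k=p(L_k)$.

*Correctness.* All bundles are supported, which gives (R2) and (R3). Their $x$-coordinates sum to $x(T)$. Hence (R1) holds with the integer
$$s=p(T)-\sum_i f_i=\Delta\,p(U_k-L_k)\in(0,R).$$
Since $s\le R-1<\rho-\varepsilon$, (R4) holds.

**Property (R5).** In either case, suppose that B is positive and $s\ge1$. By (R3), $s=p(T)-\sum_i p(X_i)\le \sum_i(p(z_i)-f_i)$. So there is a short agent $k$, and
$$1\le p(z_k)-p(L_k)<c_k-p(L_k)\le\rho .$$
Thus $\varepsilon>0$ and $p(L_k+e_B)<c_k$. The bundle $L_k+e_B$ lies in $\Omega$, because some Type B item is unallocated. By (S1), agent $k$ is not keen on B. Therefore $y(U_k)=0$, and $c-\varepsilon=c_k=p(U_k)=\rho\,x(U_k)$. ∎

The numbers $f_i$ control the prices in every improvement of $X$.

**Observation 2.** *Let $Y_1,\dots,Y_n$ be bundles with $v_i(Y_i)\ge v_i(X_i)$ for all $i$ and $\sum_iY_i=T-s'e_B$, where $0\le s'\le s$. Then for every $j$:*

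- **(i)** *$p(Y_j)<c+\rho-\varepsilon$;*
- **(ii)** *if $s'=s$, then $p(Y_j)<c+1$;*
- **(iii)** *if B is positive and $s\ge1$, then the bundle $(x(Y_j),0)$ has price less than $c$.*

*Proof.* All the $Y_i$ are admissible. Applying (R3) to the agents other than $j$, and using $f_j\le c$, we get
$$p(Y_j)\le c+p(T)-s'-\sum_i f_i .$$
Now (R4) gives (i) and (ii). In (iii) we have $y(Y_j)\ge0$, so $\rho\,x(Y_j)<(c-\varepsilon)+\rho$ by (i). By (R5), this implies $\rho\,x(Y_j)\le c-\varepsilon<c$. ∎

*Proof of Theorem 1.*

*Allocation.* Compute $X$ by Lemma 3, and improve it to $Y$ by Lemma 2. The envy graph [19] of $Y$ has no cycle, since passing bundles around a cycle would be a Pareto improvement. Order the agents so that each precedes everyone she envies in $Y$.

Call an agent *eligible* if she is keen on B and adding $e_B$ to her current bundle gives a bundle. Go through the order cyclically, adding $e_B$ to the bundle of each eligible agent, until $s$ additions have been made. Someone is eligible until then. If B is positive, any agent keen on B is eligible. If B is negative, someone still holds a Type B item.

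Let $t_i$ be the number of additions made for agent $i$, and output $F_i=Y_i+t_ie_B$.

*Correctness.* The bundles $F_i$ are clean and sum to $T$. Since $v_i(F_i)\ge v_i(X_i)$, the allocation is MMS by (R2).

For EFX, fix $i$, $j$ and an item $o$ for which (1) is required. If $o$ is a chore in $F_i$, its type is negative, because $F_i$ is clean. If $o$ is a good in $F_j$, its type is positive. In both situations, the unit vector $e$ of its type satisfies $v_i(e)=|v_i(o)|$, and $F_j-e$ is an admissible bundle.

**Case 1: $o$ has Type A.** Observation 2(i), applied to $F$, gives $p(F_j-e_A)<c-\varepsilon\le c_i$. By (R2), $v_i(F_i)\ge v_i(F_j-e_A)$, which is (1).

**Case 2: $o$ has Type B.** Then $c_i=c$, and $i$ was eligible throughout. We first show that
$$v_i(Y_j)-v_i(Y_i)\le v_i(e_B). \tag{3}$$
If $Y_j-e_B$ is a bundle, it is admissible and has price less than $c$ by Observation 2(ii). So (R2) gives (3). Otherwise B is positive and $Y_j$ has no Type B item. Since $F_j$ has one, $s\ge1$. Observation 2(iii) then gives $p(Y_j)<c$, so $i$ does not envy $Y_j$ at all.

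If $i$ precedes $j$ in the order, then $t_j\le t_i$, and (1) follows from (3). If $j$ precedes $i$, then $i$ does not envy $j$ in $Y$, and $t_j\le t_i+1$. Again (1) follows.

Finally, suppose that an allocation $F'$ Pareto dominates $F$. The points $Y_i'=F_i'-t_ie_B$ have the same sum as $Y$ and Pareto dominate it. By Lemma 2, some $Y_i'$ is not a bundle. This is possible only if B is positive, $t_i\ge1$ and $y(Y'_i)<0$. In that case $s\ge1$ and $i$ is keen on B, so the admissible bundle $Z=(x(F_i'),0)$ satisfies
$$v_i(Z)>v_i(Y_i')\ge v_i(Y_i)\ge v_i(X_i).$$
But Observation 2(iii), applied to $F'$, gives $p(Z)<c=c_i$. This contradicts (R2), so $F$ is PO.

**Time complexity.** Lemmas 2 and 3 take polynomial time. The round robin need not be simulated. In $t$ full rounds, an agent keen on B receives $t$ additions, capped by her number of Type B items if B is negative. We find the number of full rounds by binary search and carry out only the last, partial round. ∎

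## 5 Extension to non-additive and personalised valuations

We now write bundles as ordinary counts $(x,y)$, and allow valuations of the form $v_i(x,y)$.

Theorem 1 does not extend to convex costs. Let $a=2$ and $b=3$, and let two agents have costs $\max(3x,2y)$ and $3x+2y$. Their MMS costs are 4 and 6. In an MMS allocation agent 1 takes at most $(1,2)$, which forces agent 2 to take exactly $(1,1)$. After dropping her Type A chore, agent 1 still has cost 4, whereas the other bundle would cost her 3. So the only MMS allocation is not EFX.

The share guarantee by itself does extend. The proofs below use a standard fact, familiar from rounding in scheduling [18]. If a linear program chooses a lottery for each agent subject to one further equation, then at most one agent randomizes in a basic solution.

The *1-out-of-$d$ share* is defined like the maximin share, with $d$ bundles in place of $n$.

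**Theorem 2.** *Consider two types of items and $n\ge2$ agents.*

**(a)** *Suppose each $v_i$ is quasi-concave on $[0,a]\times[0,b]$ and is either nondecreasing or nonincreasing in $y$. The direction may depend on $i$. Then an MMS allocation exists.*

**(b)** *If all the $v_i$ are nonincreasing in both counts, some allocation gives everyone her 1-out-of-$(n-1)$ share. If all are nondecreasing in both counts, some allocation gives everyone her 1-out-of-$(n+1)$ share. In both settings, MMS allocations can fail to exist for every $n\ge2$.*

*Proof.* (a) The bundles in an agent's MMS partition average to $(a/n,b/n)$. By quasi-concavity, she values every point of their convex hull at $\mathrm{MMS}_i$ or more.

Choose a lottery over these bundles for each agent so that the expected $x$-coordinates sum to $a$. If some $v_j$ is nondecreasing in $y$, minimize the sum of the expected $y$-coordinates; the optimum is at most $b$. Otherwise maximize it; the optimum is at least $b$.

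In a basic optimal solution at most one agent randomizes, and her expected $x$-coordinate is an integer. Round her expected $y$-coordinate in the direction she prefers. The comparison with $b$ survives, since all other terms are integers. In the first case give the remaining Type B items to $j$. In the second, delete the extra ones.

(b) Let $d=n-1$ for chores and $d=n+1$ for goods, and put $P=(a,b)/d$. This point lies in the convex hull of the bundles in agent $i$'s optimal $d$-partition. On the vertical line through $P$, let $P_i$ be the highest point of this hull for chores, and the lowest for goods. Then $P_i$ lies on a segment between two of her bundles, $E_i$ and $E_i'$.

Choose points $z_i$ on these segments with $\sum_i x(z_i)=\sum_i x(P_i)$. Maximize $\sum_i y(z_i)$ for chores and minimize it for goods. In a basic optimal solution, every agent except possibly one, $k$, is at an endpoint and receives that bundle. The inequalities below are coordinatewise.

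For chores, $\sum_i z_i-P_k\ge (n-1)P=(a,b)$. Name the endpoints so that $z_k-P_k=\nu(E_k-E_k')$ with $0\le\nu\le1$. Then $E_k\ge z_k-P_k$. Give $E_k$ to agent $k$ and delete the extra chores.

For goods, $\sum_i z_i+P_k\le(n+1)P=(a,b)$. Name the endpoints so that $z_k+P_k=\nu E_k+(2-\nu)E_k'$ with $1\le\nu\le2$. Then $E_k\le z_k+P_k$. Give $E_k$ to agent $k$ and distribute the remaining goods arbitrarily.

For nonexistence with chores, take $a=b=n$. Let $n-1$ agents have cost 0 on bundles contained in $(1,1)$, and cost 1 otherwise. Let the last agent have cost 1 on bundles containing both types, and cost 0 otherwise. Every MMS cost is 0, but if the others have cost 0, the last agent receives both types.

For goods, take $a=n$ and $b=2n$, with values in $\{0,1\}$. Let $n-1$ agents have value 1 exactly on bundles containing $(1,2)$, and the last agent exactly when $x\ge2$ or $y\ge3$. Every MMS value is 1, since $\lfloor n/2\rfloor+\lfloor 2n/3\rfloor\ge n$. But if the others have value 1, at most $(1,2)$ remains for the last agent. ∎

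The same rounding applies when each agent has her own two types. The description of bundles by quotas, and the normalization of those quotas, are taken from Zhang [21].

**Theorem 3.** *Suppose valuations are additive and each agent assigns at most two distinct values, of arbitrary signs, to the items. Then an MMS allocation exists. It can be computed in polynomial time when the items are listed explicitly.*

*Proof.* Let $H_i$ be the set of items of highest value $\alpha_i$ for agent $i$. Let $\beta_i$ be her other value, with $\beta_i=\alpha_i$ if she has only one. A bundle of $\ell$ items, at least $r$ of which lie in $H_i$, is worth at least
$$u_i(r,\ell)=\alpha_ir+\beta_i(\ell-r).$$
Compute her MMS partition by dynamic programming over the two counts and the number of bundles. Its bundles give pairs $(r,\ell)$ with $0\le r\le\ell$ and $u_i(r,\ell)\ge\mathrm{MMS}_i$. These pairs average to $(|H_i|,m)/n$.

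Choose for each agent a lottery over her pairs, with mean $(r_i,\ell_i)$, subject to $\sum_i r_i/|H_i|=1$. If some $\beta_j\ge0$, minimize $\sum_i\ell_i$, obtaining at most $m$. Otherwise maximize it, obtaining at least $m$.

In a basic optimal solution, at most one agent $k$ randomizes. For $\theta$ uniform in $[0,1)$, the pair $(\lfloor r_k+\theta\rfloor,\lfloor\ell_k+\theta\rfloor)$ has mean $(r_k,\ell_k)$. Replace her pair by the outcome with the largest value of $u_k$. Then $u_k(r_k,\ell_k)\ge\mathrm{MMS}_k$ and $r_k\le\ell_k$ still hold. Each coordinate moves by less than one, so the comparison of $\sum_i\ell_i$ with $m$ survives.

For every nonempty $J\subseteq N$ we now have $\sum_{i\in J}r_i<\max_{i\in J}|H_i|+1$. By integrality and Hall's theorem, we can give each agent $r_i$ items of $H_i$, disjointly.

In the first case, fill each bundle up to $\ell_i$ items and give the rest to $j$, who has no chores. In the second, distribute the remaining items so that agent $i$ has at most $\ell_i$ in total. Since $\beta_i<0$, having fewer only increases $u_i$. ∎

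## 6 Discussion

With two types of items and additive valuations, MMS, EFX and PO can always be achieved together. Several natural strengthenings of this result are false, already for chores:

- PO cannot be replaced by fractional Pareto optimality [4].
- The result fails for three types, and for bivalued instances [15].
- It fails for convex costs, as shown in Section 5.

We leave two questions open. Does every additive instance with two types admit an allocation that is MMS within every group of agents? Does Theorem 3 remain true if each agent may use the value zero in addition to two positive values?

## References

[1] H. Akrami and N. Rathi. Achieving maximin share and EFX/EF1 guarantees simultaneously. arXiv:2409.01963, 2024.

[2] H. Akrami and T. Reichert. Simultaneous ordinal maximin share and envy-based guarantees. arXiv:2602.15566, 2026.

[3] H. Aziz, I. Caragiannis, A. Igarashi and T. Walsh. Fair allocation of indivisible goods and chores. *Autonomous Agents and Multi-Agent Systems* 36, 2021.

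[4] H. Aziz, J. Lindsay, A. Ritossa and M. Suzuki. Fair allocation of two types of chores. *AAMAS*, 2023.

[5] E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy* 119, 2011.

[6] I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah and J. Wang. The unreasonable fairness of maximum Nash welfare. *ACM Transactions on Economics and Computation* 7, 2019.

[7] Y. Chen, K. J. Wong and X. Zhang. Maximin share allocations for two types of items. arXiv:2610.19099, 2026.

[8] V. Davidiuk, Y. Dementiev, A. Ignatiev and D. Sagunov. EFX and PO allocation exists for two types of goods. arXiv:2601.03438, 2026.

[9] V. Davidiuk, Y. Dementiev and A. Ignatiev. EFX and PO allocation exists for two types of chores. arXiv:2612.15762, 2026.

[10] G. Debreu. New concepts and techniques for equilibrium analysis. *International Economic Review* 3, 1962.

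[11] U. Feige. Maximin fair allocations with two item values. Manuscript, 2022.

[12] U. Feige, A. Sapir and L. Tauber. A tight negative example for MMS fair allocations. *WINE*, 2021.

[13] P. Gorantla, K. Marwaha and S. Velusamy. Fair allocation of a multiset of indivisible items. *SODA*, 2023.

[14] R. L. Graham, D. E. Knuth and O. Patashnik. *Concrete Mathematics*, second edition, Sections 4.5 and 6.7. Addison-Wesley, 1994.

[15] W. He and B. Tao. EFX for additive chores: Nonexistence, Pareto incompatibility, and bi-valued existence. arXiv:2606.08872, 2026.

[16] D. Kurokawa, A. D. Procaccia and J. Wang. Fair enough: Guaranteeing approximate maximin shares. *Journal of the ACM* 65, 2018.

[17] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research* 8, 1983.

[18] J. K. Lenstra, D. B. Shmoys and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46, 1990.

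[19] R. J. Lipton, E. Markakis, E. Mossel and A. Saberi. On approximately fair allocations of indivisible goods. *EC*, 2004.

[20] T. Nguyen, A. Teytelboym and S. Vardi. Efficiency, envy, and incentives in combinatorial assignment. arXiv:2509.13198, 2025.

[21] Y. Zhang. Exact MMS allocations under personalized bivalued valuations: Goods and chores. arXiv:2608.15822, 2026.

[22] EF1 and ordinal MMS for additive chores. arXiv:2612.50909, Appendix G.

## A Appendix

### A.1 Proof of Lemma 1

**A balanced state at a given price.** Fix a rational $\rho\in[1,R]$. Define agent $i$'s *demand* at $c$ to be a most valuable bundle in $\Omega$ of price at most $c_i$, with ties broken in favor of lower price. It is found by solving two integer programs in two variables, which takes polynomial time [17].

For $c\ge p(T)/n$, every agent can afford a bundle worth at least her MMS value. If she is keen on B, take the cheapest bundle in her MMS partition. Otherwise B is positive, so $y(T)\ge1$. Take a bundle of her partition with $x$-coordinate at most $x(T)/n$ and delete its Type B items. Its value does not fall, and its price is at most $(p(T)-1)/n\le c-\varepsilon$. Demands satisfy (S1) and (S2) by definition, so they are supported.

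At $c=p(T)/n$, the demands have total price at most $p(T)$. At $c=(\rho+1)W+1$, all of $\Omega$ is affordable. Then nobody demands a negative type, and someone demands all of each positive type. So the total price is at least $p(T)$.

Let $\gamma=1/(nRq)$, where $q$ is the denominator of $\rho$. These two budgets, $\varepsilon$, and all bundle prices are multiples of $\gamma$. Binary search between the two budgets gives a multiple $c$ of $\gamma$ such that the demands have total price at most $p(T)$ at $c-\gamma$, and at least $p(T)$ at $c$. No bundle price lies strictly between $c_i-\gamma$ and $c_i$. Hence both demands of each agent are supported at $c$.

Switch the agents from their first demands to their second, one at a time. At the switch where the total price reaches $p(T)$, let that agent randomize. This gives a balanced state in which at most one agent randomizes, over two bundles.

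**Searching for the price.** At $\rho=1$ we have $\varepsilon=0$, so the definitions are symmetric in the two types. Exchanging the types negates the excess. We may therefore assume that the state computed at $\rho=1$ has $\Delta\ge0$.

If the state computed at $R$ has $\Delta>0$, we are done. Otherwise put $D=2nRW$. Bisection gives $\rho^-<\rho^+$, at distance less than $1/D^2$, whose states have nonnegative and nonpositive excess respectively.

Call a fraction *critical* if its denominator is at most $D$. The interval $[\rho^-,\rho^+]$ contains at most one critical fraction. Let $\rho^*$ be that fraction, or $\rho^-$ if there is none. A closed interval whose finite endpoints are critical, and which meets $[\rho^-,\rho^+]$, must contain $\rho^*$. We use this to move both states to $\rho^*$.

Consider the state at $\rho^-$. Lower $c$ until one of its bundles, $C$, costs exactly its owner's budget. All its bundles remain supported. Now $c=p(C)$ or $c=p(C)+\varepsilon$, and we keep this formula as $\rho$ varies. Each price condition for support is then a weak linear inequality in $\rho$. After multiplication by $nR$ it has integer coefficients, and the coefficient of $\rho$ has absolute value at most $nRW+1\le D$. So all the bundles remain supported at $\rho^*$.

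As the randomizing agent varies her probabilities, $\sum_i z_i-T$ traces a segment $[u,u']$, possibly a single point. Its endpoints are integral, with coordinates at most $nW$ in absolute value. Consider the set of real $\rho$ for which this segment meets the ray $\{\Delta(1,-\rho):\Delta\ge0\}$. If the segment contains the origin, this set is the whole line. Otherwise it is a closed interval whose finite endpoints are among $-y(u)/x(u)$ and $-y(u')/x(u')$, which are critical. The set contains $\rho^-$, and hence $\rho^*$.

We thus obtain a balanced state at $\rho^*$ with nonnegative excess. In the same way, the state at $\rho^+$ gives one with nonpositive excess.

**Combining the two states.** Suppose that their budgets differ, and call them $c<c'$. Let agent $i$ use $Z$ with positive probability in the state with budget $c$, and $Z'$ in the other. Since $p(Z)<c_i'$, condition (S1) for $Z'$ gives $v_i(Z')\ge v_i(Z)$. Then (S2) for $Z$ gives $p(Z')\ge p(Z)$.

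Both states have total expected price $p(T)$, so $p(Z')=p(Z)$ for every such pair. Hence $Z'$ is also supported at $c$. We may therefore take the two budgets to be equal, and a suitable mixture of the states has excess zero. ∎

### A.2 Proof of Lemma 2

We use a standard property of the Stern–Brocot tree [14]. A closed interval with positive rational endpoints contains a *simplest* fraction $h/g$: every fraction in the interval has numerator at least $h$ and denominator at least $g$. It can be computed in polynomial time using continued fractions.

*Allocation.* Let $I$ be the set of agents keen on both types, and put $r_i=v_i(e_A)/v_i(e_B)>0$ for $i\in I$. While the ratios in $I$ are not all equal, do the following.

1. Let $h/g$ be the simplest fraction in $[\min_I r_i,\max_I r_i]$, and put $d=(g,-h)$.
2. Split $I$ into nonempty sets $I^-$ and $I^+$, with ratios at most $h/g$ and at least $h/g$ respectively, so that no ratio occurs in both.
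3. Repeatedly subtract $d$ from the bundle of an agent in $I^-$ and add it to that of an agent in $I^+$, for as long as this can be done with both results being bundles.
4. On at least one side, no agent can now make her move. Remove one such side from $I$.

No trade lowers anyone's value, and all bundles remain clean. The number of moves available to an agent is found by division, and it is finite on the side that gives up Type A items. So step 3 can be carried out in bulk. There are fewer than $n$ iterations.

Let $Y$ be the result. Let $r$ be the common ratio of the agents left in $I$, or $r=1$ if $I$ was empty from the start.

*Correctness.* Put $\pi(Z)=r\,x(Z)+y(Z)$. We claim that, for every agent $i$ and bundle $Z$,
$$v_i(Z)\ge v_i(Y_i)\ \Longrightarrow\ \pi(Z)\ge\pi(Y_i),$$
and that the second inequality is strict whenever the first is. Summing over the agents then proves PO.

For an agent left in $I$, the function $\pi$ is a positive multiple of $v_i$, so the claim holds. For an agent who is not keen on both types, $Y_i$ is clean, so $v_i(Z)\ge v_i(Y_i)$ forces $Z\ge Y_i$ coordinatewise. The claim holds for her too.

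Now let $i$ have been removed as a member of $I^-$, in an iteration with fraction $h/g$. Then $r_i<r$, and both ratios lie in that iteration's interval. Suppose that $Z\ne Y_i$ satisfies $v_i(Z)\ge v_i(Y_i)$ and $\pi(Z)\le\pi(Y_i)$. Writing $Z-Y_i=(-g',h')$, we get
$$r_i\,g'\le h'\le r\,g' .$$
Hence $g'>0$ and $h'/g'\in[r_i,r]$, so $g'\ge g$ and $h'\ge h$. The point $Y_i-d$ therefore lies coordinatewise between $Y_i$ and $Z$, and so it is a bundle. This contradicts the removal of $i$. For an agent removed in $I^+$, the same argument applies with $Z-Y_i=(g',-h')$ and the point $Y_i+d$. ∎
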